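\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sP}{\mathscr P}
\newcommand{\sE}{\mathscr E}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sU}{\mathscr U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\bf Boundary Asymptotics of the Value Function for Impulse Control with a Terminal State Constraint and a Polyhedral Impulse Cone}
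\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Under a terminal state constraint, the value function $V$ of a deterministic impulse control problem may be finite on only part of the state space. Zhou, Feng and Yong asked what the boundary of this domain is, and how $V$ behaves near it. We treat both questions at a fixed initial time. The drift is $C^2$ and Lipschitz, the impulse cone is polyhedral, admissible controls have locally bounded total size, and either the target is Lipschitz or the cone has interior points. We prove that the boundary is rectifiable and that, at almost every boundary point $z$ and in every non-tangential direction $e$, the limit of $\sqrt\e\,V(t,z-\e e)$ exists. It is given by an explicit integral of the cube root of Kelley's quantity, minimized over the extremals from $z$. For $C^1$ targets this holds at every boundary point. No uniqueness, smoothness or second-order sufficient condition is required of the extremals. As consequences we find the limiting distribution of optimal impulse times and the leading effect of a small fixed cost. An example shows that the formula can fail for a non-polyhedral cone.

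\medskip
\noindent{\bf Keywords:} Optimal impulse control, terminal state constraint, domain of the value function, boundary blow-up, singular arc, Kelley condition.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49L20, 49K15, 93B03.

\section{Introduction}

In an impulse control problem every intervention carries a positive fixed cost. Dynamic programming for such problems goes back to Bensoussan and Lions \cite{BL}, and the deterministic theory with a free terminal state is well developed \cite{Barles,ZFY2}. Less is known when the terminal state must lie in a target. Zhou, Feng and Yong \cite{ZFY} found a condition under which the value function is then continuous, provided that one impulse can move any state into the target. Without this proviso the value function may be finite only on a proper subset of the state space. They described that domain by a backward recursion and left two questions about it open \cite[Section 2.2]{ZFY}: the nature of its boundary, and the behavior of the value function near the boundary. These questions are the subject of the present paper.

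The basic phenomenon is as follows. From a boundary point it may be possible to reach the target only by intervening continuously. From a nearby interior point, this continuous intervention has to be imitated by many small impulses, each of which pays the fixed cost. So the value can blow up although the states and the total size of the impulses stay bounded. This does not happen for linear dynamics, where a bounded number of impulses suffices (cf. Neustadt \cite{Neustadt}).

We identify the coefficient of this blow-up. Assume that the drift $f$ is $C^2$ and Lipschitz, that the impulse cone $K$ is polyhedral, and that admissible controls have locally bounded total size. The result is easiest to state when $K$ has interior points, in which case the target may be any closed set. For almost every point $z$ of the boundary $\Sigma$ of the domain,
\begin{equation}\label{intro}
\lim_{x\to z}\sqrt{\dist(x,\Sigma)}\;V(t,x)=\frac1{\sqrt{24}}\min\Big(\int_t^T\big(\ell(s,X,0)^2\,\la p,f_{xx}(s,X)[\dot\xi,\dot\xi]\ra\big)^{1/3}ds\Big)^{3/2}
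\end{equation}
as $x\to z$ non-tangentially from inside. Here $\ell$ is the impulse cost, the minimum is over the measure controls $d\xi$ which steer $z$ to the target, $\dot\xi$ is the density of the absolutely continuous part, and $p$ is the adjoint arc starting from the outer unit normal at $z$. The factor involving $f_{xx}$ is the quantity in the necessary condition of Kelley \cite{Kelley} and Goh \cite{Goh}. Theorem \ref{main} also covers cones without interior, for Lipschitz targets. These include the convex targets of \cite{ZFY}.

Let us recall the closest work. The balance between a fixed cost and a sawtooth deviation is that of the lot size formula of Harris \cite{Harris}. The shape of \eqref{intro} is familiar from the approximation of convex curves by polygons, where affine arclength appears; see McClure and Vitale \cite{MV}, and Ludwig \cite{Ludwig} for curves without smoothness. Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} penalize the total variation of a control, and bound the resulting loss from above under controllability assumptions. Small intervention costs have been analyzed for stochastic tracking and pricing models \cite{CRT,Basei}, and optimal sampling grids near a smooth optimal control are described in \cite{grids}. We do not know of an earlier result on the boundary behavior of $V$.

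For a single smooth extremal with a coercive second variation, the constant in \eqref{intro} can be guessed by Taylor expansion. Such assumptions cannot be expected along a whole boundary. The extremals from $z$ may form a continuum, have singular continuous parts, have degenerate second variations, and end at corners of the target. Two ideas replace them. For the lower bound, we do not expand around the extremal. We smooth the given impulse control by solving a linear boundary value problem, and show that this moves the initial state outwards by a definite amount. The new initial state cannot cross the boundary, and this forces the number of impulses to be large. For the upper bound, a density argument in the space of controls shows that, at almost every $z$, all extremals from $z$ can be slid along the boundary. This takes the place of a controllability assumption.

Section 2 formulates the problem and describes the boundary of the domain. Section 3 contains the main theorem and its proof, and Section 4 derives some consequences. Section 5 shows by examples that two of the hypotheses cannot be dropped. Section 6 contains concluding remarks.

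\section{Preliminary Results}

\subsection{Formulation of the problem}

Let $n\ge2$ and fix $t\in[0,T)$. As in \cite{ZFY}, the state equation is
\begin{equation}\label{state}
X(s)=x+\int_t^sf(r,X(r))dr+\sum_k\xi_k{\bf1}_{[\tau_k,T]}(s),\qquad s\in[t,T],
\end{equation}
where $\{\tau_k\}\subset[t,T]$ is a finite non-decreasing sequence and $\xi_k\in K$. The control is {\it admissible} for $x$ if $X(T)$ belongs to the target $S$. Its cost is
\[
J=\int_t^Tg(s,X(s))ds+h(X(T))+\sum_k\ell_k,\qquad \ell_k=\ell(\tau_k,X_k,\xi_k),
\]
where $X_k$ is the state just before the $k$-th impulse. The {\it value function} $V(t,x)$ is the infimum of $J$ over admissible controls, with $\inf\varnothing=\infty$. We introduce the following hypotheses.

\medskip
{\bf(H1)} $K=B\R^m_+$ for a matrix $B$ with columns $b_1,\dots,b_m$. The set $S$ is non-empty and closed, and one of the following holds:

(a) $K$ has interior points;

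(b) $S$ is Lipschitz: for each $y\in S$ there are $r>0$ and a non-empty open cone $\cC_y\subset\R^n\setminus\{0\}$ such that $y'+c\in\inte S$ whenever $y'\in S$, $c\in\cC_y$ and $|y'-y|+|c|<r$.

\medskip
{\bf(H2)} $f\in C^2([0,T]\times\R^n;\R^n)$, and $f_x$ is bounded.

\medskip
{\bf(H3)} The maps $g,h,\ell$ are continuous, with $g,h\ge0$ and $\ell>0$.

\medskip
The closure of any convex domain satisfies (b).

We also use measure controls (cf. \cite{Rishel}). A {\it process} is a pair $\pi=(y,\mu)$, where $y\in S$ and $\mu=(\mu_1,\dots,\mu_m)$ consists of finite non-negative measures on $[t,T]$. Its trajectory $X$ and its {\it initial state} $\Psi(\pi)$ are defined by
\[
X(s)=y-\int_s^Tf(r,X(r))dr-B\mu((s,T]),\qquad\Psi(\pi)=X(t)-B\mu(\{t\}).
\]
An admissible impulse control with $\xi_k=Ba_k$, $a_k\in\R^m_+$, gives the process with $\mu=\sum a_k\delta_{\tau_k}$. Conversely, a finitely supported $\mu$ gives an impulse control with one impulse at each atom. For a signed vector measure we write $|\mu|=\sum_i|\mu_i|$ and $\|\mu\|=|\mu|([t,T])$. The set of all processes is denoted by $\sP$.

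\medskip
{\bf(H4)} The mass $\|\mu\|$ is bounded on each subset of $\sP$ on which $\Psi$ is bounded.

\medskip
For instance, (H4) holds if there are $q\in\R^n$ and $L>0$ with
\begin{equation}\label{suff}
\la q,b_i\ra\ge1\ \ (1\le i\le m),\qquad\sup_{y\in S}\la q,y\ra<\infty,\qquad\la q,f(s,x)\ra\ge-L(1+|\la q,x\ra|).
\end{equation}
Indeed, $a=\la q,X\ra$ satisfies $da\ge-L(1+|a|)ds+d|\mu|$. Comparison forwards from $t$ bounds $a$ below, comparison backwards from $T$ bounds it above, and a bound for $\|\mu\|$ follows. This covers all problems with $K$ pointed, $b_i\ne0$, and $f$ and $S$ bounded.

We write $\pi'\to\pi$ if $y'\to y$ and $\mu'\to\mu$ weakly. By Gronwall's inequality, the trajectories $X'$ then stay bounded, $X'(s)\to X(s)$ at every $s\in(t,T)$ which is not an atom of $\mu$, and $\Psi(\pi')\to\Psi(\pi)$. For fixed $\mu$, the same formulas define a $C^1$ diffeomorphism $\Psi(\cdot,\mu)$ of $\R^n$. This map, its inverse and their derivatives are jointly continuous in the point and in $\mu$. Finitely supported measures are dense. Under (H4), $\Psi:\sP\to\R^n$ is proper.

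Hypotheses (H1)--(H4) are in force for the rest of this section and in Section 3.

\subsection{Boundary of the domain of the value function}

Let
\[
\sY=\{x\mid V(t,x)<\infty\},\qquad\Omega=\{x\mid V(t,\cdot)\text{ is bounded near }x\},\qquad\Sigma=\partial\Omega.
\]
We begin with an interior cone property. Interior sphere properties play a similar role for attainable sets in \cite{CF}.

\begin{lemma}\label{cone}
For each $\pi\in\sP$ there are a neighborhood $\sU$ of $\pi$, a non-empty open cone $\cC\subset\R^n\setminus\{0\}$ and $r,C>0$ with the following properties. If $\pi'=(y',\mu')\in\sU$, $c\in\cC$ and $|c|<r$, then

{\rm(i)} $\Psi(\pi')+c\in\Omega$;

{\rm(ii)} $\Psi(\pi')+c=\Psi(y'',\mu'+a\delta_t)$ for some $y''\in S$ and $a\in\R^m_+$ with $|y''-y'|+|a|\le C|c|$.
\end{lemma}

\begin{proof}
In case (a), take $\cC=-\inte K\setminus\{0\}$, $y''=y'$ and $Ba=-c$. If $\pi''$ is finitely supported and close enough to $\pi'$, then $\Psi(\pi'')-x\in K$ for all $x$ near $\Psi(\pi')+c$. This gives (i).

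In case (b), take $a=0$. The measure $\mu'$ steers $\Psi(\pi')+c$ to
\[
y''=y'+\Psi_y(\pi)^{-1}c+o(|c|)\qquad(\pi'\to\pi,\ c\to0).
\]
Choose $c_0$ with $\Psi_y(\pi)^{-1}c_0\in\cC_y$ and let $\cC$ be a thin open cone about $c_0$. Then $y''\in\inte S$ when $\sU$ and $r$ are small. A finitely supported measure close to $\mu'$ steers a whole neighborhood of $\Psi(\pi')+c$ into $S$, which gives (i).
\end{proof}

An element of such a cone $\cC$ is called an {\it inward direction} at $\pi$.

We say that $\pi'\to\pi$ {\it strongly} if $\pi'\to\pi$ and
\[
|\mu'-a\,ds|(I)\to|\mu-a\,ds|(I)
\]
for all $a\in\mathbb Q^m$ and all closed intervals $I\subset(t,T)$ with rational endpoints. The same then holds for all $a\in\R^m$. The strong topology has a countable base, because it is generated by countably many maps into separable metric spaces.

\begin{definition}\label{regular}
For $z\in\Sigma$, the elements of $\sE(z)=\{\pi\in\sP\mid\Psi(\pi)=z\}$ are called the {\it extremals} from $z$. An extremal $\pi$ is {\it regular} if there is a unit vector $\nu=\nu_\pi$ such that

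\smallskip
(R1) $\la\nu,\Psi(\pi')-z\ra\le o(|\Psi(\pi')-z|)$ as $\pi'\to\pi$;

\smallskip
(R2) for every $v\perp\nu$ there are processes $\pi_\e$, converging strongly to $\pi$ as $\e\downarrow0$, with $\Psi(\pi_\e)=z+\e v+o(\e)$.
\end{definition}

By (R1), Lemma \ref{cone}(ii) and the openness of $\cC$, every inward direction satisfies $\la\nu,c\ra<0$. Together with (R2), this shows that $\nu$ is unique. Note that regularity says nothing about the smoothness of $\mu$.

\begin{theorem}\label{domain}
Let {\rm(H1)--(H4)} hold.

{\rm(i)} $\Omega\subset\sY\subset\overline\Omega=\Psi(\sP)$, so that $\partial\sY\subset\Sigma$. Every bounded part of $\Sigma$ is contained in finitely many Lipschitz graphs.

{\rm(ii)} For $\cH^{n-1}$-almost every $z\in\Sigma$, all extremals from $z$ are regular, and their vectors $\nu_\pi$ agree up to sign.

{\rm(iii)} If $S$ is the closure of a $C^1$ domain, then every extremal is regular.

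{\rm(iv)} If $e\in\inte K$ and $\Sigma\ne\varnothing$, then $\Sigma=\partial\sY$ is a Lipschitz graph in the direction $e$, and $\Omega$ is the region below it. For almost every $z$, each $\nu_\pi$ is the outer normal $\nu(z)$ of $\Omega$.
\end{theorem}

\begin{proof}
(i) Clearly $\Omega\subset\sY\subset\Psi(\sP)$. The last set is closed since $\Psi$ is proper, and it lies in $\overline\Omega$ by Lemma \ref{cone}. Cover the preimage of a closed ball by finitely many of the neighborhoods $\sU$, shrunk so that $\Psi(\sU)$ has diameter less than $r$. If $z,z'\in\Sigma\cap\Psi(\sU)$, then $z'-z\notin\cC\cup(-\cC)$, because $\Sigma\cap\Omega=\varnothing$. Hence $\Sigma\cap\Psi(\sU)$ lies on a Lipschitz graph.

(ii) Cover $\Sigma$ by Lipschitz graphs $G_1,G_2,\dots$, let $\{\mathscr O_l\}$ be a countable base of the strong topology, and put
\[
\Sigma_{kl}=\Sigma\cap G_k\cap\Psi(\mathscr O_l).
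\]
Any subset of $\R^{n-1}$, measurable or not, has outer density one at almost all of its points; this is Lebesgue's density theorem for a measurable hull. Together with Rademacher's theorem, it gives a null set outside which the following holds. Whenever $z\in\Sigma_{kl}$, the graph $G_k$ has a tangent hyperplane $z+H$ at $z$, and
\begin{equation}\label{dens}
\dist(z+\e v,\Sigma_{kl})=o(\e),\qquad v\in H.
\end{equation}

Take $z$ outside the null set, fix $k$ with $z\in G_k$, and let $\pi\in\sE(z)$. Then \eqref{dens} holds for every $l$ with $\pi\in\mathscr O_l$. A diagonal argument gives (R2) for all $v\in H$.

Let $c$ be an inward direction at $\pi$. By \eqref{dens} and Lemma \ref{cone}(i), $c\notin H$. Let $\nu$ be the unit normal of $H$ with $\la\nu,c\ra<0$. If (R1) fails, there are $\pi_j\to\pi$ and $\e_j\downarrow0$ with
\[
\Psi(\pi_j)=z+\e_jw+o(\e_j),\qquad\la\nu,w\ra>0.
\]
Choose $\theta>0$ with $w+\theta c\in H$. By \eqref{dens} there are $z_j\in\Sigma$ with $z_j-\Psi(\pi_j)=\e_j\theta c+o(\e_j)$. Lemma \ref{cone} puts $z_j$ in $\Omega$ for large $j$, a contradiction.

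(iii) Let $\pi=(y,\mu)\in\sE(z)$. Then $y\in\partial S$, for otherwise $z\in\Omega$. Let ${\bf n}$ be the outer normal of $S$ at $y$, and let $\nu$ be the unit vector along $\Psi_y(\pi)^{-\top}{\bf n}$. Moving $y$ along $\partial S$ with $\mu$ fixed gives (R2). By the proof of Lemma \ref{cone}, every $c$ with $\la\nu,c\ra<0$ is an inward direction. So (R1) follows as above, with $c=-w$, $\theta=1$ and $z_j=z$.

(iv) The proof of Lemma \ref{cone} gives $\overline\Omega-\inte K\subset\Omega$, which implies the first statement. The second follows from (ii) with $G_k=\Sigma$, since $-e$ is an inward direction at every process.
\end{proof}

\section{Behavior of the Value Function near the Boundary}

\subsection{An example and the main theorem}

The following example shows what to expect.

\begin{example}\label{ex1}
Let $K=\R^2_+$, $S=-\R^2_+$, $g=h=0$, $\ell=1+|\xi|$, and
\[
f(s,x)=\big(-1,G(x_1)\big),\qquad G(x_1)=\sqrt{1+x_1^2}-1.
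\]
Here $X_1$ is an inventory level facing unit demand, and $-X_2$ is a budget which is consumed whenever $X_1\ne0$. Condition \eqref{suff} holds with $q=(1,1)$. The only process from $z=(z_1,0)$, $z_1<0$, keeps $X_1\equiv0$ by ordering continuously at unit rate. It ends at the corner of $S$.

If this is imitated by $N$ equally spaced orders, then $X_1$ is a sawtooth, and the budget consumed is asymptotic to $(T-t)^3/(24N^2)$. This suggests
\[
V(t,z_1,-\e)\sim\frac{(T-t)^{3/2}}{\sqrt{24\,\e}},\qquad\e\downarrow0.
\]
For almost every $z_1<0$ this is a case of Theorem \ref{main} below, with $\nu=(0,1)$ and $\kappa\equiv1$.
\end{example}

For $(s,x,p)\in[0,T]\times\R^n\times\R^n$ define a symmetric $m\times m$ matrix $Q$ and a vector $\beta\in\R^m$ by
\[
Q_{ij}=\la p,f_{xx}[b_i,b_j]\ra,\qquad\beta_i=\la p,f_{sx}b_i+f_{xx}[f,b_i]-f_xf_xb_i\ra,
\]
and write $Q[a]=\la Qa,a\ra$. Given a process and $q\in\R^n$, let $p$ solve
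\begin{equation}\label{adj}
\dot p=-f_x(s,X(s))^\top p,\qquad p(t)=q.
\end{equation}
We write $Q^q(s)$ and $\beta^q(s)$ for the values at $(s,X(s),p(s))$. They are linear in $q$. For a regular extremal $\pi$ we omit the superscript when $q=\nu_\pi$. We let $u$ be the density of the absolutely continuous part of $\mu$, and set
\begin{equation}\label{A}
\kappa(s)=Q(s)[u(s)],\qquad\alpha(s)=\big(\ell(s,X(s),0)^2\kappa(s)\big)^{1/3},\qquad A(\pi)=\int_t^T\alpha(s)ds.
\end{equation}
Lemma \ref{kelley} will show that $\kappa\ge0$. Since $\alpha\le C|u|^{2/3}$, the number $A(\pi)$ is finite.

\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} hold, and let $z\in\Sigma$ be a point all of whose extremals are regular. (This is true of $\cH^{n-1}$-almost every $z\in\Sigma$, and of every $z\in\Sigma$ if the target is $C^1$.) Let $e\in\R^n$ satisfy $\la\nu_\pi,e\ra\ne0$ for all $\pi\in\sE(z)$. Then
\begin{equation}\label{law}
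\lim_{\e\downarrow0,\ e'\to e}\sqrt\e\;V(t,z-\e e')=\min\Big\{\frac{A(\pi)^{3/2}}{\sqrt{24\la\nu_\pi,e\ra}}\Bigm|\pi\in\sE(z),\ \la\nu_\pi,e\ra>0\Big\},
\end{equation}
with $\min\varnothing=\infty$.
\end{theorem}

The proof takes up the rest of this section.

\subsection{Variations which preserve mass and first moment}

A {\it variation} of a process $(y,\mu)$ is a continuous function $W:\R\to\R^m$ which vanishes outside $(t,T)$, and whose distributional derivative $W''$ is a finite measure with $\mu+W''\ge0$. Each component of $\mu+W''$ has the same mass and first moment as that of $\mu$. We put
\[
\Delta\Psi=\Psi(y,\mu+W'')-\Psi(y,\mu),\qquad\cN=\int|W|\,(ds+d|\mu|)+\int|W'|^2ds.
\]
If $\|\mu\|$ stays bounded and $\|W\|_\infty\to0$, then $W''\to0$ weakly.

Let $\phi=B^\top p$, with $p$ as in \eqref{adj}. Then $\dot\phi_i=-\la p,f_xb_i\ra$ has bounded variation, and the chain rule \cite[Theorem 3.96]{AFP} gives
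\begin{equation}\label{phi}
-d\dot\phi=\beta^q\,ds+\widehat Q^q\,d\mu\qquad\text{on }(t,T).
\end{equation}
Here $\widehat Q^q(s)$ is the average of $Q(s,\cdot,p(s))$ over the segment $[X(s-0),X(s)]$.

\begin{lemma}\label{expansion}
Let $(y,\mu)$ range over a set of processes with $|y|+\|\mu\|$ bounded. Let $W$ be a variation, and let $\widetilde X$ be the trajectory of $(y,\mu+W'')$. Then
\begin{equation}\label{crude}
|\Delta\Psi|\le C\cN,\qquad\cN\le C\|W\|_\infty,
\end{equation}
and for $|q|=1$,
\begin{equation}\label{exp}
\la q,\Delta\Psi\ra=\int\la W,\beta^qds+\widehat Q^qd\mu\ra-\frac12\int\widetilde Q^q[W']ds+O\big(\|W\|_\infty^{1/2}\cN\big),
\end{equation}
where $\widetilde Q^q=2\int_0^1(1-\theta)Q\big(s,X+\theta(\widetilde X-X),p\big)d\theta$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int|W'|^2ds\le2\|\mu\|\,\|W\|_\infty$. This proves the second inequality in \eqref{crude}. Note also that $\|W\|_\infty\le C$.

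We have $\widetilde X-X=BW'+\rho$ almost everywhere, where
\[
\dot\rho=f(s,\widetilde X)-f(s,X),\qquad\rho(T)=0,\qquad\rho(t)=\Delta\Psi.
\]
By Gronwall's inequality $\|\rho\|_\infty\le C\cN^{1/2}$. Hence the remainder $R=f(s,\widetilde X)-f(s,X)-f_x(s,X)(\widetilde X-X)$ satisfies $\int|R|ds\le C\cN$. For any solution $p$ of the adjoint equation,
\[
\frac d{ds}\la p,\rho\ra=-\la\dot\phi,W'\ra+\la p,R\ra.
\]
Integrating by parts and using \eqref{phi}, we obtain
\begin{equation}\label{rho}
\la p(s),\rho(s)\ra=-\la\dot\phi(s+0),W(s)\ra+\int_{(s,T)}\la W,\beta^qdr+\widehat Q^qd\mu\ra-\int_s^T\la p,R\ra dr.
\end{equation}
Since $p(s)$ is arbitrary, $|\rho(s)|\le C(|W(s)|+\cN)$. At $s=t$ this proves the first inequality in \eqref{crude}. It also gives $\int|\rho|^2ds\le C\|W\|_\infty\cN$. By Taylor's formula,
\[
\la p,R\ra=\tfrac12\widetilde Q^q[W']+O(|W'||\rho|+|\rho|^2).
\]
Now \eqref{exp} follows from \eqref{rho} at $s=t$ and the Cauchy--Schwarz inequality.
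\end{proof}

The next lemma gives the maximum principle and the Kelley--Goh condition in the form we need.

\begin{lemma}\label{kelley}
Let $\pi$ be a regular extremal, and let $F(s)=\{a\in\R^m\mid a_i=0\text{ whenever }u_i(s)=0\}$. Then for almost every $s$,
\begin{equation}\label{nec}
\la a,\beta(s)+Q(s)u(s)\ra=0,\qquad Q(s)[a]\ge0,\qquad\forall a\in F(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda$ be either $-\mu$ or a unit atom in one component. The derivative of $\Psi(y,\mu+\theta\lambda)$ at $\theta=0+$ exists, and its scalar product with $\nu$ is $-\int\la\phi,d\lambda\ra$. By (R1) this is non-positive. Thus $\phi\ge0$ and $\int\la\phi,d\mu\ra=0$, so $\phi_i=0$ almost everywhere on $\{u_i>0\}$. The derivative of an almost everywhere differentiable function vanishes almost everywhere on its zero set. Applying this to $\phi_i$ and then to $\dot\phi_i$, we get the equality in \eqref{nec} from \eqref{phi}.

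Almost every $s\in(t,T)$ satisfies that equality and also
\begin{equation}\label{leb}
|\mu-u(s)\,\mathrm{Leb}|([s-r,s+r])=o(r),\qquad r\downarrow0.
\end{equation}
Fix such an $s$ and $a\in F(s)$. Choose $0\ne\chi\in C_c^\infty(-1,1)$ with $|a_i\chi''|\le u_i(s)/2$ for all $i$. Let $\mu^r$ be the image of $\mu/r$ under $s+r\theta\mapsto\theta$, restricted to $[-1,1]$. By \eqref{leb}, $\mu^r\to u(s)d\theta$ in total variation.

If $u_i(s)>0$, choose an affine function $l_i^r$ such that the measure
\[
\big(a_i\chi''/u_i(s)+l_i^r\big)\mu_i^r
\]
has zero mass and zero first moment. This is a $2\times2$ linear system whose matrix tends to an invertible one and whose right side tends to zero. Hence $l_i^r\to0$. Let $W_i''$ be this measure in the original scale, and put $W_i=0$ if $u_i(s)=0$. For small $r$ this defines a variation, and $r^{-2}W(s+r\,\cdot)\to a\chi$ uniformly, together with first derivatives. So $\cN=O(r^3)$, and Lemma \ref{expansion} gives $|\Delta\Psi|=O(r^3)$ and
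\[
r^{-3}\la\nu,\Delta\Psi\ra\to\la a,\beta(s)+Q(s)u(s)\ra\int\chi-\frac12Q(s)[a]\int(\chi')^2.
\]
The first term vanishes, and the limit is non-positive by (R1). Thus $Q(s)[a]\ge0$.
\end{proof}

We now freeze the coefficients along a regular extremal $\pi$. Let $U\ge1$ and $0<\delta<1/4$. By \eqref{leb} and Vitali's covering theorem, there is a finite family of disjoint closed intervals $I\subset(t,T)$ with rational endpoints, which covers $\{|u|\le U\}$ up to a set of measure $\delta$ and has the following property. Each $I$ contains a point $s_I$ at which \eqref{nec} and \eqref{leb} hold, and
\begin{equation}\label{frame}
|I|<\delta,\qquad|u_I|\le U,\qquad|\mu-u_Ids|(I)<\delta|I|,\qquad\int_I|\alpha-\alpha_I|ds<\delta|I|.
\end{equation}
Here a subscript $I$ denotes the value at $s_I$, and $\ell_I=\ell(s_I,X(s_I),0)$. We fix one such family for each pair $(U,\delta)$.

{\it Limits will be taken in the order $\e\to0$, $\delta\to0$, $U\to\infty$.} The symbol $o(1)$ refers to the first limit, and $\omega$ stands for any quantity with
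\[
\limsup_{U\to\infty}\,\limsup_{\delta\to0}\,\limsup_{\e\to0}|\omega|=0.
\]
Constants $C_U$ may depend on $U$ but not on $\delta$ or $\e$, and constants $C$ depend on none of the three. The complement of the intervals has length at most $\delta+\|\mu\|/U$. Hence
\begin{equation}\label{riemann}
\sum_I|I|\alpha_I=A(\pi)+\omega.
\end{equation}

Suppose that $\pi_\e=(y_\e,\mu_\e)\to\pi$. By \eqref{frame} and weak convergence,
\begin{equation}\label{mass}
\big|\mu_{\e,i}(I)-u_{I,i}|I|\big|\le\delta|I|+o(1),
\end{equation}
and the same is true with $\mu_{\e,i}(\inte I)$. So all states of $\pi_\e$ during $I$, including intermediate states within a jump, lie within $C_U\delta+o(1)$ of $X(s_I)$. This has two consequences. First, uniformly in $I$,
\begin{equation}\label{cost}
\text{each impulse of $\pi_\e$ made in $I$ costs }\ell_I+\omega.
\end{equation}
Second, let $W$ be a variation of $\pi_\e$ which is supported in $\bigcup I$ and satisfies $\|W\|_\infty\le C_U\e$. The varied processes also converge to $\pi$, and the adjoint arcs converge uniformly. Hence Lemma \ref{expansion} gives, for $|q|=1$,
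\begin{equation}\label{frozen}
\la q,\Delta\Psi\ra=\sum_I\Gamma_I^q+\omega\e,\qquad
\Gamma_I^q=\int_I\la W,\beta_I^qds+Q_I^qd\mu_\e\ra-\frac12\int_IQ_I^q[W']ds.
\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{lower}
Let $\pi\in\sE(z)$ be regular. Along a sequence $\e\downarrow0$, take admissible impulse controls with initial states $z-\e e+o(\e)$ whose processes $\pi_\e$ converge to $\pi$. Then $\la\nu,e\ra\ge0$. If $\Lambda=\liminf\sqrt\e\sum_k\ell_k$ is finite, then
\[
A(\pi)^3\le24\la\nu,e\ra\Lambda^2.
\]
\end{proposition}

\begin{proof}
The first claim follows from (R1). We pass to a subsequence along which $\Lambda$ is a limit, and put
\[
\sigma=U\e,\qquad M=U^4.
\]

{\it Step 1. Smoothing the control.} Let $I=[a,b]$ be one of the intervals. If $u_{I,i}=0$, put $W_i=0$ on $I$. Otherwise let $W_i\in H_0^1(a,b)$ solve
\begin{equation}\label{bvp}
-W_i''+\frac{W_i}\sigma\Big(ds+\frac1M|\mu_\e|\Big)=\mu_{\e,i}\qquad\text{in }(a,b).
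\end{equation}
The solution exists by the Lax--Milgram theorem. The constants $0$ and $M\sigma$ are a subsolution and a supersolution, so
\begin{equation}\label{amp}
0\le W_i\le M\sigma.
\end{equation}
The purpose of the term $|\mu_\e|/M$ is to give this bound however strongly the impulses cluster.

Extend $W$ by zero outside the intervals. If $u_{I,i}>0$, then $\mu_{\e,i}+W_i''\ge0$ in $(a,b)$ by \eqref{bvp}, and $W_i''$ has the non-negative atoms $W_i'(a+0)$ and $-W_i'(b-0)$ at the endpoints. So $W$ is a variation of $\pi_\e$. The varied processes converge to $\pi$, and by \eqref{crude} their initial states are within $C_U\e$ of $z$. Therefore (R1) and \eqref{frozen} give
\begin{equation}\label{budget}
\sum_I\Gamma_I^\nu\le\e\big(\la\nu,e\ra+\omega\big).
\end{equation}

The endpoint atoms are small. Indeed, for $\chi(s)=\exp(-(s-a)/\sqrt\sigma)$, the integral of $\chi$ against $W_i''$ over $[a,b]$ equals $\sigma^{-1}\int_I\chi W_ids$. Inserting \eqref{bvp} and dropping non-negative terms, we get
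\begin{equation}\label{flux}
0\le W_i'(a+0)\le\int_{(a,b)}\chi\,d\mu_{\e,i}\le\mu_i(\{a\})+o(1)\le\delta|I|+o(1).
\end{equation}
The same bound holds for $-W_i'(b-0)$.

\smallskip
{\it Step 2. The gain on one interval.} Let $\mu_\e^F$ be $\mu_\e$ with the components for which $u_{I,i}=0$ set to zero, and let $Z=W-\sigma u_I$ on $I$. Both $W$ and $Z$ take values in $F(s_I)$, on which $Q_I\ge0$. In this step integrals are over $(a,b)$, and $\approx$ means equality up to an error of at most $C_U\e(\delta|I|+o(1))$.

By \eqref{nec}, $\la W,\beta_I\ra=-\la Q_IW,u_I\ra$. Using \eqref{mass} and \eqref{amp}, we find
\[
\Gamma_I^\nu\approx\int\la Q_IW,d\mu_\e^F-u_Ids\ra-\frac12\int Q_I[Z']ds
\approx\int\la Q_IZ,d\mu_\e^F-u_Ids\ra-\frac12\int Q_I[Z']ds.
\]
Equation \eqref{bvp} reads
\[
\mu_\e^F-u_Ids=-Z''+\frac Z\sigma\,ds+\frac W{M\sigma}|\mu_\e|.
\]
We insert this and integrate by parts. Since $Z=-\sigma u_I$ at $a$ and $b$, the boundary terms are $\approx0$ by \eqref{flux}. Thus
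\[
\Gamma_I^\nu\approx\int\Big(\frac12Q_I[Z']+\frac1\sigma Q_I[Z]\Big)ds+\frac1{M\sigma}\int\la Q_IZ,W\ra d|\mu_\e|.
\]
Now $\la Q_IZ,W\ra=Q_I[W-\frac\sigma2u_I]-\frac{\sigma^2}4\kappa_I\ge-CU^2\sigma^2$. So the last terms, summed over $I$, are at least $-C\e/U$. From \eqref{budget} we conclude that
\begin{equation}\label{energy}
\sum_I\int_I\Big(\frac12Q_I[Z']+\frac1\sigma Q_I[Z]\Big)ds\le\e\big(\la\nu,e\ra+\omega\big).
\end{equation}

\smallskip
{\it Step 3. Counting the impulses.} Cut each $I$ at the impulse times, and at no more than $|I|U^{-1/4}\e^{-1/2}$ further points, into open gaps of length at most $U^{1/4}\sqrt\e$. By \eqref{cost} and the positivity of $\ell$,
\begin{equation}\label{count}
\sqrt\e\sum_{\rm gaps}\ell_I\le\Lambda+\omega.
\end{equation}

On a gap $(r,r+d)\subset I$, the scalar function $\zeta=\la Q_Iu_I,Z\ra$ satisfies
\[
\zeta''=\kappa_I+\zeta/\sigma,\qquad\zeta^2\le\kappa_IQ_I[Z],\qquad(\zeta')^2\le\kappa_IQ_I[Z'].
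\]
Test the equation with $\psi=\frac12(s-r)(r+d-s)$, for which $\int\psi=\int(\psi')^2=d^3/12$ and $\int\psi^2=d^5/120$. This gives
\[
\frac{\kappa_Id^3}{12}=-\int\Big(\zeta'\psi'+\frac{\zeta\psi}\sigma\Big)\le\Big(\int(\zeta')^2+\frac2\sigma\zeta^2\Big)^{1/2}\Big(\frac{d^3}{12}+\frac{d^5}{240\sigma}\Big)^{1/2}.
\]
Hence the gap contributes at least $\frac1{24}\kappa_Id^3\big(1+\frac{d^2}{20\sigma}\big)^{-1}$ to the left side of \eqref{energy}. Since $d^2/\sigma\le U^{-1/2}$,
\begin{equation}\label{cubes}
\sum_{\rm gaps}\kappa_Id^3\le24\e\big(\la\nu,e\ra+\omega\big).
\end{equation}
Finally, by H\"older's inequality,
\[
\Big(\sum_I|I|\alpha_I\Big)^3=\Big(\sum_{\rm gaps}(\kappa_Id^3)^{1/3}\ell_I^{2/3}\Big)^3\le\Big(\sum_{\rm gaps}\kappa_Id^3\Big)\Big(\sum_{\rm gaps}\ell_I\Big)^2.
\]
The conclusion follows from \eqref{riemann}, \eqref{count} and \eqref{cubes}.
\end{proof}

\subsection{The upper bound}

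Matching moments to gain an order of accuracy is a familiar device in the discretization of control systems (cf. \cite{Veliov}). We first record a crude form of it.

\begin{lemma}\label{lump}
Let $\lambda\ge0$ be a scalar measure of mass at most $a$, carried by $k$ disjoint subintervals of $[t,T]$ of total length at most $b$. For each integer $N\ge1$ there is a continuous $w$, vanishing outside $(t,T)$, such that $\|w\|_\infty\le ab/N^2$ and $\lambda+w''$ is a non-negative measure supported on at most $4(k+N)$ points.
\end{lemma}

\begin{proof}
Remove the endpoints of the intervals and at most $2N$ further points, so that each remaining open interval has length at most $b/N$ and mass at most $a/N$. Move the mass of each open interval to its barycenter, and leave the atoms at the removed points in place. The change is $w''$, where $w$ vanishes off the open intervals and is bounded on each of them by its mass times its length.
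\end{proof}

\begin{proposition}\label{upper}
Let $\pi\in\sE(z)$ be regular, let $\la\nu,e\ra>0$, and let $e_\e\to e$. Then
\[
\limsup_{\e\downarrow0}\sqrt\e\,V(t,z-\e e_\e)\le\frac{A(\pi)^{3/2}}{\sqrt{24\la\nu,e\ra}}.
\]
\end{proposition}

\begin{proof}
Write $A=A(\pi)$. Fix $\eta>0$ and $\gamma>0$ with
\[
\theta_0:=\la\nu,e\ra-\frac A{24\gamma^2}>0.
\]
The constants $C_U$ may also depend on $\gamma$ and $\eta$. Put $\varrho_I=\gamma(\kappa_I/\ell_I)^{1/3}+\eta$. We shall place about $\varrho_I/\sqrt\e$ impulses per unit time in $I$.

\smallskip
{\it Step 1. Sliding the extremal.} Define $E\in\R^n$ by
\[
\la q,E\ra=-\frac1{24}\sum_I\frac{|I|}{\varrho_I^2}\big(\la u_I,\beta_I^q\ra+2Q_I^q[u_I]\big),\qquad q\in\R^n.
\]
The discretization will displace the initial state by about $\e E$, and we compensate in advance for the tangential part of this. By \eqref{nec} and \eqref{riemann},
\[
0\le-\la\nu,E\ra=\frac1{24}\sum_I\frac{|I|\kappa_I}{\varrho_I^2}\le\frac A{24\gamma^2}+\omega.
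\]
Fix an inward direction $c$ with $\la\nu,c\ra=-1$, and write
\begin{equation}\label{split}
-e-E=v+\theta c,\qquad v\perp\nu,\qquad\theta=\la\nu,e+E\ra\ge\theta_0-\omega.
\end{equation}
By (R2) there are $\pi_\e\to\pi$ with $\Psi(\pi_\e)=z+\e v+o(\e)$. The convergence is strong, so for small $\e$ and all $I$,
\begin{equation}\label{tv}
|\mu_\e-u_Ids|(I)<\delta|I|.
\end{equation}

\smallskip
{\it Step 2. The main impulses.} Partition $I=[a,b]$ into $\lceil|I|\varrho_I/(2\sqrt\e)\rceil$ cells of equal length $2d$, so that $d=(1+o(1))\sqrt\e/\varrho_I$. The {\it nodes} of a cell with left endpoint $r$ are $r+d/2$ and $r+3d/2$. Call a cell $P$ {\it good for} $i$ if
\[
|\mu_{\e,i}-u_{I,i}ds|(P)\le\sqrt\delta\,u_{I,i}\,d.
\]
By \eqref{tv}, the union $\mathcal B_{I,i}$ of the other cells satisfies
\begin{equation}\label{bad}
u_{I,i}|\mathcal B_{I,i}|\le2\sqrt\delta\,|I|,\qquad\mu_{\e,i}(\mathcal B_{I,i})\le3\sqrt\delta\,|I|.
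\end{equation}
On each cell which is good for $i$, replace $\mu_{\e,i}$ by the measure on the two nodes having the same mass and first moment. Its weights are at least $(1-\frac32\sqrt\delta)u_{I,i}d\ge0$. This defines a variation $W$ with $|W|\le C_U\e$ and $|W'|\le C_U\sqrt\e$.

The same operation applied to $u_Ids$ produces
\[
W^0(s)=-\tfrac12\dist(s,a+d\,\mathbb Z)^2\,u_I.
\]
On a cell which is good for $i$, we have $|W_i-W_i^0|\le C_U\sqrt\delta\,\e$ and $|(W_i-W_i^0)'|\le C_U\sqrt{\delta\e}$. On the other cells $W_i=0$, while $|W_i^0|\le u_{I,i}d^2$ and $|(W_i^0)'|\le u_{I,i}d$. By \eqref{bad},
\[
\int_I\big(|W-W^0|+\sqrt\e\,|(W-W^0)'|\big)ds\le C_U\sqrt\delta\,\e|I|.
\]
By this and \eqref{tv}, we may replace $\mu_\e$ by $u_Ids$ in $\Gamma_I^q$, and then $W$ by $W^0$, with an error of at most $C_U\sqrt\delta\,\e|I|$. The mean values of $W^0$ and $Q_I^q[(W^0)']$ over $I$ are $-d^2u_I/24$ and $d^2Q_I^q[u_I]/12$. So \eqref{frozen} gives
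\[
\Delta\Psi=\e(E+\omega).
\]

\smallskip
{\it Step 3. The remaining mass.} In each component two measures are still untreated. The first lives on $\bigcup_I\mathcal B_{I,i}\subset[t,T]$ and has mass at most $3\sqrt\delta\,T$. The second has mass at most $\|\mu\|+1$. It is carried by a number of intervals independent of $\e$, of total length at most $\delta+\|\mu\|/U$.

For both, Lemma \ref{lump} applies with $ab\le\varsigma:=C(\sqrt\delta+1/U)$. Take $N=\lceil\varsigma^{1/3}\e^{-1/2}\rceil$. This creates $\omega/\sqrt\e$ further atoms and, by \eqref{crude}, moves the initial state by at most $C\varsigma^{1/3}\e$. We obtain finitely supported processes $\widehat\pi_\e\to\pi$ with $\Psi(\widehat\pi_\e)=z+\e(v+E+\omega)$. By \eqref{split},
\[
z-\e e_\e=\Psi(\widehat\pi_\e)+\e(\theta c+\omega).
\]
For $U$ large, $\delta$ small and $\e$ small, Lemma \ref{cone}(ii) turns $\widehat\pi_\e$ into an impulse control which is admissible for $z-\e e_\e$, with at most one more impulse. The corresponding processes still converge to $\pi$.

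The running and terminal costs are bounded, and so is the cost of each impulse. Using \eqref{cost} at the nodes, we get
\[
\sqrt\e\,V(t,z-\e e_\e)\le\sum_I|I|\varrho_I\ell_I+\omega\le\gamma A+\eta T\sup_s\ell(s,X(s),0)+\omega.
\]
It remains to let $\eta\downarrow0$ and $\gamma\downarrow\big(A/(24\la\nu,e\ra)\big)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{upper}, the upper limit in \eqref{law} is at most the infimum of the set on the right. Suppose that the lower limit $\Lambda$ is finite. Take a sequence $(\e,e')$ realizing it, and admissible controls with $J\le V+1$. Since $\Psi$ is proper, a subsequence of their processes converges to some $\pi\in\sE(z)$. By Proposition \ref{lower} and the assumption on $e$,
\[
\la\nu_\pi,e\ra>0,\qquad\Lambda\ge A(\pi)^{3/2}\big/\sqrt{24\la\nu_\pi,e\ra}.
\]
So the limit exists and $\pi$ attains the minimum. If $\Lambda=\infty$, the set on the right is empty by Proposition \ref{upper}, and \eqref{law} holds again.
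\end{proof}

\section{Some Consequences}

We first prove \eqref{intro}, and measure the set of feasible states whose cost exceeds a large level.

\begin{corollary}\label{solid}
Let {\rm(H1)--(H4)} hold, with $\inte K\ne\varnothing$ and $\Sigma\ne\varnothing$. For almost every $z\in\Sigma$ put $A_*(z)=\min_{\pi\in\sE(z)}A(\pi)$.

{\rm(i)} On each bounded subset of $\Omega$, $V(t,x)\le C\dist(x,\Sigma)^{-1/2}$.

{\rm(ii)} For almost every $z\in\Sigma$, $\dist(x,\Sigma)\,V(t,x)^2\to A_*(z)^3/24$ as $x\to z$ non-tangentially in $\Omega$.

{\rm(iii)} For every $\chi\in C_c(\R^n)$,
\[
\lim_{\Lambda\to\infty}\Lambda^2\int_{\{\Lambda<V(t,\cdot)<\infty\}}\chi\,dx=\frac1{24}\int_\Sigma\chi A_*^3\,d\cH^{n-1}.
\]
\end{corollary}

\begin{proof}
Fix a unit vector $e\in\inte K$. By Theorem \ref{domain}(iv), each $x\in\Omega$ is uniquely of the form $z-\e e$ with $z\in\Sigma$ and $\e>0$. Moreover $\dist(x,\Sigma)\le\e$, and $(z,\e)$ is bounded when $x$ is.

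Apply Lemma \ref{lump} to each component of an extremal from $z$, with $N=\lceil C_0\e^{-1/2}\rceil$. By \eqref{crude}, the new initial state is within $C\e/C_0^2$ of $z$. For large $C_0$ it lies in $x+K$, and one more impulse gives an admissible control for $x$. Thus $V(t,x)\le C\e^{-1/2}$, which proves (i).

If $\Sigma$ has a tangent plane at $z$, then $\dist(x,\Sigma)/\la\nu(z),z-x\ra\to1$ under non-tangential approach. So (ii) follows from \eqref{law}.

For (iii), note that $V(t,\cdot)$ is lower semicontinuous, hence measurable. Indeed, for bounded $x$ and bounded cost, the number and the sizes of the impulses are bounded. Substitute $x=z-\Lambda^{-2}re$, so that $dx=\Lambda^{-2}\la\nu,e\ra\,dr\,d\cH^{n-1}(z)$. The indicator of $\{V>\Lambda\}$ vanishes for $r>C^2$ by the bound just proved. By \eqref{law}, it converges almost everywhere to the indicator of $\{r<A_*^3/(24\la\nu,e\ra)\}$. Dominated convergence gives (iii).
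\end{proof}

When $g=h=0$ and $\ell=1$, the value is the least number of impulses needed to reach the target. Part (iii) then gives the coefficient of $N^{-2}$ in the local volume of the feasible states which need more than $N$ impulses.

Next we locate the impulses of nearly optimal controls.

\begin{corollary}\label{times}
In the setting of Theorem \ref{main}, suppose that the limit \eqref{law} is finite. Along a sequence $\e\downarrow0$, take admissible controls for $z-\e e$ with $J\le V+o(\e^{-1/2})$ whose processes converge to some $\pi$. Then $\pi$ attains the minimum in \eqref{law}, and
\[
\sqrt\e\sum_k\delta_{\tau_k}\to\gamma\Big(\frac{\kappa(s)}{\ell(s,X(s),0)}\Big)^{1/3}ds\quad\text{weakly},\qquad\gamma=\Big(\frac{A(\pi)}{24\la\nu_\pi,e\ra}\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Proposition \ref{lower}. Let $\vartheta$ be a weak limit point of $\sqrt\e\sum_k\ell_k\delta_{\tau_k}$, and let $\chi\in C[t,T]$. For small $|\theta|$, the impulse cost $(1+\theta\chi(s))\ell$ is continuous and positive, and it leads to the same $\Sigma$ and the same extremals. Proposition \ref{lower} for this cost gives
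\[
\int(1+\theta\chi)d\vartheta\ge\frac1{\sqrt{24\la\nu_\pi,e\ra}}\Big(\int(1+\theta\chi)^{2/3}\alpha\,ds\Big)^{3/2},
\]
with equality at $\theta=0$. Differentiating there, we get $\vartheta=\gamma\alpha\,ds$.

Since the $\ell_k$ are bounded below, any limit point of $\sqrt\e\sum_k\delta_{\tau_k}$ is absolutely continuous. Near a time $s$ which is not an atom of $\mu$, the costs $\ell_k$ are close to $\ell(s,X(s),0)$. Hence its density is $\gamma\alpha(s)/\ell(s,X(s),0)$.
\end{proof}

The theorem also applies to problems without a terminal constraint, since a bound on the cost is itself such a constraint. Let $B$ be any $n\times m$ matrix and $c\in(0,\infty)^m$. For the dynamics \eqref{state} with $\xi_k=Ba_k$, $a_k\in\R^m_+$, and a free terminal state, put
\[
V^\e(t,x)=\inf\Big\{\int_t^Tg(s,X)ds+h(X(T))+\sum_k\big(\la c,a_k\ra+\e\big)\Big\},\qquad\e\ge0.
\]

\begin{corollary}\label{small}
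Let {\rm(H2)} hold, let $g\ge0$ be $C^2$ with $g_x$ bounded, and let $h\ge0$ be $C^1$. Then for every $x$,
\[
V^\e(t,x)=V^0(t,x)+\Big(\frac9{32}\Big)^{1/3}A_0\,\e^{2/3}+o(\e^{2/3}),\qquad
A_0=\min\int_t^T\big((g+\la p,f\ra)_{xx}[Bu,Bu]\big)^{1/3}ds.
\]
The minimum is over the optimal measure controls for $V^0(t,x)$, with $\dot p=-f_x^\top p-g_x$ and $p(T)=h_x(X(T))$.
\end{corollary}

\begin{proof}
Add a coordinate $X_0$ with $dX_0=g\,ds+\la c,d\mu\ra$, take the $C^1$ target $\{x_0+h(x)\le0\}$, and let the cost be the number of impulses. Condition \eqref{suff} holds with $q$ a multiple of $e=(1,0)$. The point $z=(-V^0(t,x),x)$ lies in $\Sigma$, and its extremals are the optimal measure controls. Their adjoint arcs are positive multiples of $(1,p)$, and the quotient in \eqref{law} does not depend on the multiple.

The value $N(d)$ of the new problem at $z-de$ is the least number of impulses needed to come within $d$ of $V^0$. By Theorem \ref{main}, $\sqrt d\,N(d)\to c_*:=A_0^{3/2}/\sqrt{24}$. Therefore
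\[
V^\e-V^0=\inf_{d>0}\big(d+\e N(d)\big)=3(\e c_*/2)^{2/3}+o(\e^{2/3}).\qedhere
\]
\end{proof}

\section{Two Examples Concerning the Hypotheses}

Without (H4), there is no universal rate.

\begin{example}
Let $f=0$, $g=h=0$, $\ell=1+|\xi|$ and $K=\R_+\times\{0\}$. Let $S=\{x\in\R^2\mid x_2>0,\ x_1\ge\psi(x_2)\}$, where $\psi$ is convex and $\psi(0+)=\infty$. Then $\sY=\{x_2>0\}$, and $V=1+\psi(x_2)-x_1$ on $\sY\setminus S$. This can blow up arbitrarily fast.
\end{example}

For a general closed convex cone, measure controls are $K$-valued measures, and the right side of \eqref{law} still makes sense. The next example shows that the formula can then be false, even for smooth data and a unique, smooth extremal. In particular, the lower bound does not follow from an expansion along the extremal alone.

\begin{example}\label{counter}
Let $[t,T]=[0,1]$. Let $\mathcal G$ be the compact set of pairs $(\theta,a)$ with $\theta\in[0,1]$ such that either $a=0$, or $a=2^{-k}$ for some $k\ge1$ and $\theta\in a(\mathbb Z+\frac12)$. Let $K\subset\R^5$ be the convex cone generated by the vectors $(1,\theta,\theta^2,a,a^2)$, $(\theta,a)\in\mathcal G$. Every $K$-valued measure is represented by a measure $\mu\ge0$ in the variables $(s,\theta,a)\in[0,1]\times\mathcal G$.

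Take the drift $(-1,0,0,0,0)$ and the initial state $0$, so that $X_1(s)=\mu([0,s]\times\mathcal G)-s$. Let $m_0$ be the total mass of $\mu$, and put $m_j=\int a^jd\mu$ for $j=1,2$ and $D=m_2-m_1^2/m_0$. Define
\[
\mathcal J_0=\int_0^1G(X_1)ds+\int(s-\theta)^2d\mu,\qquad
\mathcal J=\mathcal J_0+(m_0-1)^2+\chi(m_0)\Big(3D-\frac{m_2}{300}\Big).
\]
Here $G\ge0$ is smooth with bounded derivative, and $G(r)=r^2$ for $|r|\le2$. The cutoff $0\le\chi\le1$ is smooth and supported in $(\frac34,\frac54)$, with $\chi(1)=1$. After integration by parts, $\int(s-\theta)^2d\mu$ is the sum of a running and a terminal cost, both affine in the state.

As in the proof of Corollary \ref{small}, we add the accumulated running cost as a coordinate and count impulses. The constraint $\mathcal J\le d$ becomes a smooth target, and the value is the least number $N(d)$ of impulses achieving it. Hypothesis (H4) holds because of the term $(m_0-1)^2$. Only the polyhedrality of $K$ fails.

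We claim that
\begin{equation}\label{claim}
\mathcal J_0+3D\ge m_2/240\qquad\text{if }\tfrac34\le m_0\le\tfrac54.
\end{equation}
Let $b$ be a point of $\{0\}\cup\{2^{-k}\mid k\ge1\}$ nearest to $m_1/m_0$. Then $\int(a-b)^2d\mu\le4D$, and $|a-b|\ge b/2$ whenever $a\ne b$. Hence
\[
b^2\mu\{a\ne b\}\le16D,\qquad m_2\le\tfrac52b^2+8D.
\]
If $b=0$, this proves \eqref{claim}. If $b>0$, let $\varphi\ge0$ be the $b$-periodic $C^1$ function equal to $s^2$ for $|s|\le b/4$, and to $b^2/8-(s-b/2)^2$ for $|s-b/2|\le b/4$. Since $\varphi''\ge-2$, we have $\varphi(s)+(s-\theta)^2\ge b^2/8$ whenever $(\theta,b)\in\mathcal G$. From $X_1^2\ge-X_1\varphi'-\frac14(\varphi')^2$ we get $\int X_1^2ds\ge\int\varphi\,d\mu-b^2/12$. Therefore
\[
\mathcal J_0\ge\frac{b^2}8\mu\{a=b\}-\frac{b^2}{12}\ge\frac{b^2}{96}-2D\ge\frac{m_2}{240}-3D,
\]
which is \eqref{claim}.

It follows that $\mathcal J\ge0$. Equality holds only for the control which acts at unit rate with $a=0$ and $\theta=s$. This is the unique extremal, and $\kappa\equiv2$ in the normalization of Corollary \ref{small}. Formula \eqref{law} would give $d\,N(d)^2\to\frac1{12}$.

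However, let $N=2^k$ and $a=1/N$, and make an impulse of mass $a$ with parameters $(\theta,a)$ at each time $\theta\in a(\mathbb Z+\frac12)\cap[0,1]$. Then $m_0=1$, $D=0$ and $\mathcal J=(\frac1{12}-\frac1{300})N^{-2}$. Thus
\[
\liminf_{d\downarrow0}d\,N(d)^2\le\frac2{25}<\frac1{12}.
\]
\end{example}

\section{Concluding Remarks}

Under (H1)--(H4), the boundary of the domain of $V(t,\cdot)$ is rectifiable, and at almost every boundary point the coefficient of the inverse square root singularity of $V$ is given by \eqref{law}. The coefficient does not involve the running or terminal cost, and it involves the impulse cost only through $\ell(s,x,0)$. It is positive exactly when every extremal competing in \eqref{law} has $\kappa>0$ on a set of positive measure.

Several things are not settled here. When the coefficient vanishes, we obtain only $V=o(\e^{-1/2})$. Tangential approach to the boundary is not covered by \eqref{law}. Example \ref{counter} concerns a single boundary point and an irregular cone, so it leaves open an almost everywhere statement for general cones, as well as the case of smooth cones. Finally, we have not addressed the separate question in \cite{ZFY} on uniqueness for the quasi-variational inequality.

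\end{document}
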